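\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Battery Size and the Price of Channel Sensing for an Energy Harvesting Transmitter over a Slowly Varying Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting (EH) transmitter that spends energy and time to sense a Gilbert-Elliott channel is studied, in the model of Abad, Ercetin and G\"und\"uz. We ask how much long-term throughput it loses against a transmitter with free channel state information, and whether a larger battery reduces this loss. The channel has a long coherence time $T$, and no slot harvests more than the energy of one packet. Suppose first that the mean harvest, in packets per slot, differs from the fraction of good slots. An explicit formula $\Lambda$ is shown to give the loss within $O(T^{-1}\ln(2+T\Lambda))$, uniformly over all battery capacities of $B\ge4$ packets, and closed-form sensing thresholds attain it to this accuracy. If nothing can be sent in the bad state, the loss is not monotone in $B$. It is $O(1/T)$ for $B=O(T^{3/4})$, then grows as $B^2T^{-5/2}$, peaks at order $T^{-1/2}$ when $B$ is of order $T$, and returns to $O(1/T)$ at an explicit multiple of $T\ln T$. Whenever the loss is of larger order than $1/T$, it is asymptotically $\sqrt\tau$ times that of the best transmitter that never senses, where $\tau$ is the fraction of a slot used for sensing. The balanced case is also determined, and has a further transition at $B$ of order $T^{3/2}$.
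\end{abstract}

\section{Introduction}
A transmitter powered by energy harvesting (EH) uses its battery to move energy from periods of poor channel quality to periods of good quality. To do so it must find out when the channel has recovered, and it pays for this information from the same battery. Abad, Ercetin and G\"und\"uz \cite{abad} modeled this situation with a Markov channel that has a GOOD and a BAD state. Their transmitter may defer, send at a safe low rate $R_1$, send at a risky high rate $R_2$, or sense the channel at a cost in energy and time. They studied the threshold structure of the optimal policy, computed thresholds numerically, and compared the throughput with that of simpler policies.

In this work, we make the comparison in the other direction. We call the throughput lost against a transmitter with free channel state information (CSI) the \emph{price of sensing}. How large is this price, and does a larger battery make it smaller?

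We answer for channels with a long coherence time $T$ and harvests of at most one packet of energy per slot. The energy used by a probe matters only if the battery later runs empty. A missed GOOD slot matters only if the battery later fills up. Both costs therefore depend on the battery level, whose distribution in turn depends on the sensing policy. Theorem \ref{thm:main} resolves this dependence by an explicit formula. When the mean harvest differs from the fraction of GOOD slots, its error bound is uniform in the battery capacity $B$. Under the same condition, Theorem \ref{thm:window} shows that for $R_1=0$ sensing is nearly free with a small battery and with a very large one, and is most expensive in between. Theorem \ref{thm:balanced} treats large batteries in the balanced case.

\subsection{Related Work}
The closest work is \cite{abad}, with its conference version \cite{abadconf}. EH transmission over a Gilbert-Elliott channel with channel observations available at no cost is studied in \cite{kashef}, and power control from acknowledgments in \cite{aprem}. In \cite{laourine}, sensing takes time but energy is unlimited, and the thresholds are found explicitly. The optimal sleeping time of a device facing a Gilbert-Elliott energy source is derived in \cite{zou}. The effect of battery size on EH throughput is quantified in \cite{srivastava,shaviv}, for models without sensing decisions. We know of no earlier estimate of the price of sensing as a function of the battery size.

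That the best inspection frequency obeys a square-root rule is classical in reliability theory \cite{barlow,keller}, and our thresholds have this form. There the costs of an inspection and of a late detection are given. Similarly, the single-link analysis in \cite{probe} charges for probes through a shadow price of inventory that it takes as given. Here both costs must be derived. They can vanish at the ends of the battery range and can be exponentially small inside it. We obtain them from a two-state Markov fluid buffer, a classical object \cite{mitra}, and follow the established practice of using a fluid value function as a test function \cite{meyn}. Our contribution is the correction to the fluid throughput, with a converse over all policies, and its dependence on $B$.

\section{System Model}
\subsection{Channel and energy harvesting models}
The channel state $G_t$ is a stationary Markov chain with values $1$ (GOOD) and $0$ (BAD). Let $\lambda_i=\Pr[G_{t+1}=1\mid G_t=i]$. We write
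\begin{equation}
\lambda_0=\bar p\,\epsilon,\qquad 1-\lambda_1=(1-\bar p)\epsilon,\qquad \epsilon=1/T,
\end{equation}
so that $\bar p\in(0,1)$ is the fraction of GOOD slots and $T$ is the coherence time.

Energy is measured in packets, that is, one full slot of transmission costs one unit. The harvest $E_t$ arrives at the end of slot $t$. The harvests are i.i.d., independent of the channel, and satisfy
\[
0\le E_t\le1,\qquad \mathbb E[E_t]=q\in(0,1).
\]
This includes the Bernoulli arrivals in the throughput experiments of \cite{abad}. The battery has capacity $B$ and starts empty. If it holds $x_t$ and the transmitter spends $s_t\le x_t$, then
\begin{equation}
y_t=x_t-s_t,\qquad x_{t+1}=\min(y_t+E_t,B).
\end{equation}
We scale the rates so that $R_1=r\ge0$ and $R_2=r+1$.

\subsection{Transmission protocol}
The actions are those of \cite{abad}. Let $\tau\in(0,1)$ be the sensing fraction.

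$i)$ \emph{Defer ($D$):} nothing is spent, delivered or observed.

$ii)$ \emph{Low rate ($L$):} one unit is spent and $R_1$ bits are delivered. Nothing is observed.

$iii)$ \emph{High rate ($H$):} one unit is spent and $R_2G_t$ bits are delivered. The acknowledgment reveals $G_t$.

$iv)$ \emph{Sense, defer if BAD ($OD$):} $\tau$ units are spent to observe $G_t$. If $G_t=1$, a further $1-\tau$ units deliver $(1-\tau)R_2$ bits.

$v)$ \emph{Sense, transmit if BAD ($OT$):} as $OD$, except that if $G_t=0$, a further $1-\tau$ units deliver $(1-\tau)R_1$ bits.

The last four actions need $x_t\ge1$. When $\tau\le x_t<1$, the transmitter may spend $\tau$ units to observe $G_t$ without transmitting. We call this \emph{pure sensing}.

\section{Problem Formulation}
A policy may depend on all past actions, observations and harvests. Its belief $p_t$ is the conditional probability that $G_t=1$. Before the first observation, and whenever the last observation was GOOD, $p_t\ge\bar p$. If the last observation was BAD and was made $j$ slots ago, the belief is $\bar p(1-(1-\epsilon)^j)$.

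Write $\langle Y\rangle_N=N^{-1}\mathbb E\sum_{t<N}Y_t$. The throughput of a policy is the lower limit of $\langle\text{reward}\rangle_N$ as $N\to\infty$, the reward being the number of bits delivered. Let $\Theta$ be its supremum over policies. Let $\Theta_{\rm free}$ be the supremum when $G_t$ is known at no cost before the action is chosen. The price of sensing is
\begin{equation}
\Delta=\Theta_{\rm free}-\Theta\ge0.
\end{equation}

Throughout, $\bar p,q,\tau,r$ are fixed and $T$ is sufficiently large in terms of them. The constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on these four parameters, but not on $T$ or $B$. We write $z^\pm=\max(\pm z,0)$.

We first remove the low-rate actions. In the \emph{auxiliary model}, $L$ and $OT$ are unavailable, pure sensing is allowed whenever $x_t\ge\tau$, and each unit of energy that overflows the battery earns a reward $r$.

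\begin{lemma}\label{lem:aux}
The following hold with or without free CSI.
\begin{enumerate}
\item Every policy of the original model is matched or exceeded in throughput by an auxiliary policy with the same capacity.
\item Every auxiliary policy for capacity $B-2$ that avoids pure sensing can be emulated, with the same throughput, in the original model with capacity $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:aux}.
\end{proof}

Next, we express throughput as a constant minus an average loss. Put
\begin{equation}
\alpha=\frac{\lambda_0}{q},\qquad \gamma=\frac{1-\lambda_1}{1-q},\qquad
\theta=\alpha-\gamma=\frac{\bar p-q}{q(1-q)T},\qquad \omega(y)=\mathbb E(y+E_t-B)^+ .
\end{equation}
The mean overflow $\omega$ is nondecreasing, vanishes on $[0,B-1]$, and equals $q$ at $B$. Let $m_t\le s_t$ be the fraction of slot $t$ used for successful high-rate transmission.

\begin{lemma}\label{lem:account}
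Let $\tilde u,\tilde v,k$ be continuous functions on $[0,B]$, bounded by $C$, such that $\tilde u$ and $\tilde v$ vary by $O(\epsilon)$ on intervals of unit length. Suppose that, for a constant $\tilde g$,
\begin{equation}\label{eq:ode}
\tilde u'=\gamma(1-\tilde u-\tilde v),\qquad
\bar p\,[q+(1-q)\tilde u]+(1-\bar p)[q\tilde v-k]=\tilde g .
\end{equation}
Then every auxiliary policy, with or without free CSI, satisfies
\[
\langle\text{reward}\rangle_N=rq+\tilde g-\langle\ell\rangle_N+O(\epsilon)
\]
for all large $N$. Here, with all functions evaluated at $y_t$,
\begin{equation}\label{eq:loss}
\ell_t=\begin{cases}
(1+r)(s_t-m_t)+(1-s_t)\tilde u+(1-\tilde u)\omega,&G_t=1,\\
s_t(r+\tilde v)+\tilde v\omega-k,&G_t=0.
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:account}.
\end{proof}

For $k=0$ there is an explicit solution of \eqref{eq:ode}. Let $F(x)=\int_0^xe^{\theta y}dy$ and $Z=1+\alpha F(B)$, and set
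\begin{equation}\label{eq:fluid}
u_0(x)=\frac{\gamma F(x)}{Z},\qquad v_0(x)=\frac{\alpha(F(B)-F(x))}{Z},\qquad g=q-\frac{q(1-\bar p)}{Z}.
\end{equation}
Then $1-u_0-v_0=e^{\theta x}/Z\in(0,1]$. Together with $\bar p(1-q)\gamma=(1-\bar p)q\alpha$, this shows that $(\tilde u,\tilde v,k,\tilde g)=(u_0,v_0,0,g)$ satisfies \eqref{eq:ode}. It also gives $0<u_0'\le\gamma$ and $0<-v_0'\le\alpha$. One may read $u_0(x)$ as the cost of leaving a GOOD slot unused, and $r+v_0(x)$ as the value of a unit of energy in a BAD slot.

\section{The Price of Channel Sensing}
\subsection{General Case}
We look for a function $k$ that makes the smallest average of the loss \eqref{eq:loss} nearly zero. Given functions $u,v$ with values in $[0,1]$, define
\begin{equation}\label{eq:UW}
U=1-(1-u)(1-\omega),\qquad W=r+v,\qquad k=\sqrt{2\lambda_0\tau uW},\qquad K=\sqrt{2\lambda_0\tau UW}.
\end{equation}

\begin{definition}
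A \emph{price system} with gain $\tilde g$ consists of continuously differentiable functions $u,v,\xi,\eta$ on $[0,B]$ such that:
\begin{itemize}
\item[(P1)] $u,v\in[0,1]$, $\;0<u'\le C\epsilon$, $\;0\le-v'\le C\epsilon$, $\;u(0)=0$ and $v(B)\le C\epsilon$;
\item[(P2)] $|\xi|\le C\sqrt{\epsilon u}$, $\;|\eta|\le C\sqrt{\epsilon W}$, $\;|\xi'|+|\eta'|\le C\epsilon$ and $|q\eta(B)+K(B)|\le C\epsilon$;
\item[(P3)] $\tilde u=u+\xi$ and $\tilde v=v+\eta+k/q$ satisfy \eqref{eq:ode}, with $k$ as in \eqref{eq:UW}.
\end{itemize}
\end{definition}

Any price system bounds the throughput of all policies.

\begin{lemma}\label{lem:converse}
Let $B\ge2$. Given a price system, no auxiliary policy without free CSI has throughput above $rq+\tilde g+C\epsilon$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

It also supplies a threshold policy that nearly meets the bound. Define the nonincreasing function
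\begin{equation}\label{eq:rho}
\rho(x)=\min\Big\{\frac{\bar p}{2},\ \sqrt{2\lambda_0\tau\,W(x)/U(x)}\Big\},\qquad \rho(0)=\frac{\bar p}{2}.
\end{equation}
At battery level $x$ and belief $p$, the policy chooses
\begin{equation}\label{eq:policy}
\begin{cases}
D,&\text{if } x<1\text{ or }p<\rho(x),\\
OD,&\text{if } x\ge1\text{ and }\rho(x)\le p<\bar p,\\
H,&\text{if } x\ge1\text{ and }p\ge\bar p.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:achieve}
Let $B\ge2$. Given a price system, choose $x_*\in[0,B]$ such that $u'\le C\epsilon u$ on $(x_*,B)$, and put
\[
\Gamma=W(0)\ln(1+Tu(x_*)).
\]
In the auxiliary model, policy \eqref{eq:policy} has throughput at least $rq+\tilde g-C\epsilon(1+\Gamma)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:achieve}.
\end{proof}

The two bounds transfer to the original model.

\begin{lemma}\label{lem:sandwich}
Let $B\ge4$. Then $\Theta_{\rm free}=rq+g+O(\epsilon)$, and every price system satisfies
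\[
g-\tilde g-C\epsilon\le\Delta\le g-\tilde g+C\epsilon(1+\Gamma).
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:account} to $(u_0,v_0,0,g)$. The loss is nonnegative, so $\Theta_{\rm free}\le rq+g+C\epsilon$ by Lemma \ref{lem:aux}. Now restrict these functions to capacity $B-2$. Use $H$ when $G_t=1$ and $x_t\ge1$, and $D$ otherwise. A nonzero loss is either $u_0(y_t)$ with $y_t<1$, or at most $v_0(y_t)$ with $y_t>B-3$. Both are $O(\epsilon)$, and Lemma \ref{lem:aux} gives the matching lower bound.

Lemmas \ref{lem:aux} and \ref{lem:converse} give $\Theta\le rq+\tilde g+C\epsilon$. For the reverse bound, restrict the price system to $[0,B-2]$, with $\omega$ defined for that capacity. The values of $u,v,\eta,U$ at the top of the battery change by $O(\epsilon)$. So does that of $K$, since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. The restriction is therefore a price system with the same gain. Apply Lemma \ref{lem:achieve} with $\min(x_*,B-2)$ in place of $x_*$, and then Lemma \ref{lem:aux}.
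\end{proof}

It remains to construct a price system. Take $u=u_0$ and $v=v_0$ in \eqref{eq:UW}, and define
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{1-\bar p}{Z}\Big[K(B)+\alpha\int_0^Be^{\theta(B-x)}k(x)\,dx\Big].
\end{equation}

\begin{lemma}\label{lem:exist}
Suppose that $q\ne\bar p$, or that $q=\bar p$ and $B\le\kappa_0T$ for a fixed $\kappa_0$, on which constants may then depend. There is a price system with $u=u_0$, $v=v_0$ and gain $g-\Lambda$. Moreover,
\begin{equation}\label{eq:order}
\Lambda\asymp\begin{cases}
T^{-1/2}\,e^{-\theta^+B/2},&r>0,\\
T^{-1/2}\min(1,B/T)^2\,e^{-|\theta|B/2},&r=0.
\end{cases}
\end{equation}
The choice $x_*=\min(B,T)$ is admissible in Lemma \ref{lem:achieve} and gives $\Gamma\le C\ln(2+T\Lambda)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:exist}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $q\ne\bar p$. For all sufficiently large $T$ and every $B\ge4$,
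\begin{equation}\label{eq:main}
\Lambda-\frac CT\ \le\ \Delta\ \le\ \Lambda+\frac CT\ln(2+T\Lambda).
\end{equation}
In particular, $\Delta/\Lambda\to1$ whenever $T\Lambda\to\infty$, and $\Delta=O(1/T)$ whenever $T\Lambda$ stays bounded. The same holds for $q=\bar p$ and $4\le B\le\kappa_0T$, with constants depending on $\kappa_0$.
\end{theorem}
\begin{proof}
Insert the price system of Lemma \ref{lem:exist} into Lemma \ref{lem:sandwich}.
\end{proof}

The policy behind the upper bound is explicit. It runs \eqref{eq:policy} on all but two units of the battery, collects the overflow in those two units, and spends it at the low rate.

\subsection{Special Case: $R_1=0$}
This is the setting of the throughput comparisons in \cite{abad}. Overflow now earns nothing, so \eqref{eq:policy} can be run directly on the whole battery. It is a stationary two-threshold policy. For $q\ne\bar p$ and $0<x\le B-1$, its sensing threshold is
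\begin{equation}
\rho(x)=\min\Bigg\{\frac{\bar p}2,\ \sqrt{2\lambda_0\tau\,\frac{\alpha}{\gamma}\,\frac{e^{\theta B}-e^{\theta x}}{e^{\theta x}-1}}\Bigg\}.
\end{equation}
The price also has a closed form.

\begin{theorem}\label{thm:window}
Let $R_1=0$ and $q\ne\bar p$. Then \eqref{eq:main} holds with
\begin{equation}\label{eq:closed}
\Lambda=\pi(1-\bar p)\sqrt{2\lambda_0\tau}\;\alpha\sqrt{\alpha\gamma}\;
\frac{\cosh(\theta B/2)-1}{\big(\alpha e^{\theta B/2}-\gamma e^{-\theta B/2}\big)^2}.
\end{equation}
Let $T\to\infty$ and let $B\ge4$ vary arbitrarily with $T$. Then $T\Delta\to\infty$ if and only if
\begin{equation}\label{eq:window}
\frac{B}{T^{3/4}}\to\infty\qquad\text{and}\qquad \ln T-\frac{|\bar p-q|}{q(1-q)}\,\frac BT\to\infty,
\end{equation}
and in that case $\Delta/\Lambda\to1$. If either quantity in \eqref{eq:window} is bounded above, then $\Delta=O(1/T)$. Finally, $\Delta=O(T^{-1/2})$ always, and $\Delta\asymp T^{-1/2}$ if and only if $B\asymp T$.
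\end{theorem}
\begin{proof}
Here $K(B)=0$ and $k(x)=Z^{-1}\sqrt{2\lambda_0\tau\alpha\gamma F(x)(F(B)-F(x))}$. Substitute $y=e^{\theta x}$ and use the elementary integral
\[
\int_a^b\frac{\sqrt{(y-a)(b-y)}}{y^2}\,dy=\pi\Big(\frac{a+b}{2\sqrt{ab}}-1\Big),\qquad 0<a<b.
\]
For either sign of $\theta$ this gives
\[
\int_0^Be^{\theta(B-x)}\sqrt{F(x)(F(B)-F(x))}\,dx=\frac{\pi e^{\theta B}}{\theta^2}\big(\cosh(\theta B/2)-1\big).
\]
Since $\theta Z=\alpha e^{\theta B}-\gamma$, we obtain \eqref{eq:closed}. By \eqref{eq:order},
\[
T\Lambda\asymp\min\big\{B^2T^{-3/2},\ \sqrt T\,e^{-|\theta|B/2}\big\}.
\]
The other statements follow from this and \eqref{eq:main}.
\end{proof}

\begin{remark}
The exponent $3/4$ has an informal explanation. Let $B\ll T$. Once a BAD period has filled the battery, probes use energy that would have overflowed. While it is filling, the transmitter makes about $B/\sqrt T$ probes. Their energy is missed only if the channel recovers before the battery is full, which has probability about $B/T$. The loss per BAD period is thus about $B^2/T^{3/2}$, and it exceeds a constant when $B\gg T^{3/4}$.
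\end{remark}

\subsection{Special Case: $q=\bar p$}
When the harvest exactly matches the supply of GOOD slots, Theorem \ref{thm:main} does not cover $B/T\to\infty$. A different price system is needed there. Put
\[
\sigma(t)=\sqrt{t(r+1-t)},\qquad c=\frac{\sqrt{2\lambda_0\tau}}{q},\qquad \nu=c\,(1+B/T).
\]
Let $\delta(\nu)$ be the solution, with $\delta>\max_{[0,1]}\sigma-1/\nu$, of
\begin{equation}\label{eq:delta}
\int_0^1\frac{dt}{1+\nu(\delta-\sigma(t))}=1 .
\end{equation}
It exists and is unique, because the integral decreases continuously from $\infty$ to $0$ on that range.

\begin{theorem}\label{thm:balanced}
Let $q=\bar p$, $T\to\infty$ and $B/T\to\infty$. Then
\[
\Delta=(1-q)\sqrt{2\lambda_0\tau}\,\big(\delta(\nu)+o(1)\big).
\]
The factor $\delta(\nu)$ tends to $\int_0^1\sigma$ if $B/T^{3/2}\to0$, and to $\max_{[0,1]}\sigma$ if $B/T^{3/2}\to\infty$. For $R_1=0$ these limits are $\pi/8$ and $1/2$.
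\end{theorem}
\begin{proof}
Here $\alpha=\gamma=\epsilon$ and $g=q-q(1-q)/(1+\epsilon B)$. For $w\in(0,1]$ let
\[
b_w=\sqrt{r(q+(1-q)w)},\qquad M_w=1-w+cb_w,\qquad
\sigma_w(t)=\begin{cases}\sqrt{t(r+w-t)},&0\le t\le w,\\ b_w,&w<t\le1.\end{cases}
\]
The minimum of $M_w-c\sigma_w$ on $[0,w]$ is positive for $w\le1/2$ and nonpositive for $w=1$. Let $w^*$ be the first $w$ at which it vanishes. The integral $I(w)=\int_0^wdt/(M_w-c\sigma_w(t))$ is continuous on $(0,w^*)$ and tends to $0$ as $w\downarrow0$. It diverges at $w^*$, because $\sigma_{w^*}$ restricted to $[0,w^*]$ is Lipschitz near its maximizer. By Fatou's lemma and continuity, some $w<w^*$ has $I(w)=\epsilon B$.

For this $w$, solve $u'=\epsilon(M_w-c\sigma_w(u))$ with $u(0)=0$, so that $u(B)=w$. Set $v=w-u$, $\xi=0$ and $\eta=-cb_w$. Then $k/q=c\sigma_w(u)$ and $K(B)/q=cb_w$. Hence (P1)--(P3) hold, with $\tilde g=q-q(1-q)M_w$. Lemma \ref{lem:sandwich} with $x_*=B$ gives
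\[
\Delta=q(1-q)c\,\delta_w+O(\epsilon\ln T),\qquad\text{where } c\,\delta_w=M_w-\frac1{1+\epsilon B}.
\]
On $(w,1]$ we have $M_w-c\sigma_w=1-w$, so
\[
\int_0^1\frac{dt}{M_w-c\sigma_w(t)}=1+\epsilon B.
\]
Thus $\delta_w$ solves \eqref{eq:delta} with $\sigma_w$ in place of $\sigma$. Monotonicity of the integral gives $|\delta_w-\delta(\nu)|\le\sup|\sigma_w-\sigma|$. The last display also gives $1-w\le M_w\le(1+\epsilon B)^{-1}+c\sup\sigma_w\to0$. Hence $\sup|\sigma_w-\sigma|\to0$, which proves the formula.

Finally, $\nu\asymp B/T^{3/2}$, and \eqref{eq:delta} implies $(\max\sigma-1/\nu)^+\le\delta\le\max\sigma$. This gives the limit as $\nu\to\infty$. Writing \eqref{eq:delta} as $\int_0^1(\delta-\sigma)/(1+\nu(\delta-\sigma))\,dt=0$ gives the limit as $\nu\to0$.
\end{proof}

\section{Numerical Values and Comparisons}
\subsection{Evaluating the price}
For $R_1=0$, $\bar p=1/2$ and $q=1/3$, formula \eqref{eq:closed} reads
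\[
\Lambda\sqrt{T/\tau}=\sqrt2\,\pi\,\frac{\cosh t-1}{(2e^t-e^{-t})^2},\qquad t=\frac{3B}{8T}.
\]
The following values are evaluations of this expression, not simulations.
\begin{center}
\begin{tabular}{c|ccccccc}
$B/T$&0.1&0.5&1&2&4&8&16\\\hline
$\Lambda\sqrt{T/\tau}$&0.003&0.031&0.064&0.093&0.079&0.025&0.001
\end{tabular}
\end{center}

\subsection{Throughput of simpler policies}
Among the benchmarks in \cite{abad} are a transmitter that always senses and one that never senses. The first achieves at most $(1-\tau)\Theta_{\rm free}$, since with free CSI each of its shortened transmissions could occupy a full slot for the same energy. For the second, let $\Delta_{\rm ns}$ be the gap between $\Theta_{\rm free}$ and the best throughput using only $D$, $L$ and $H$.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, if $T\Lambda\to\infty$ then $\Delta/\Delta_{\rm ns}\to\sqrt\tau$.
\end{corollary}
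\begin{proof}
Both constructions in Lemma \ref{lem:aux} preserve the absence of sensing actions. Without these actions every observation costs one unit, so Appendix \ref{app:converse} applies with $\tau=1$. Appendix \ref{app:achieve} applies with $\tau=1$ when probes use $H$ in place of $OD$, and Appendix \ref{app:exist} does not use $\tau<1$. As $\Lambda$ is proportional to $\sqrt\tau$, \eqref{eq:main} holds for $\Delta_{\rm ns}$ with $\Lambda/\sqrt\tau$ in place of $\Lambda$.
\end{proof}

\section{Conclusions}
We determined what an EH transmitter loses by having to pay for CSI on a slowly varying Gilbert-Elliott channel, when no slot harvests more than one packet of energy. For $R_1=0$ and $q\ne\bar p$, the loss exceeds a bounded number of packets per coherence time only for batteries between order $T^{3/4}$ and order $T\ln T$. It is largest when the battery capacity is comparable to the harvest of one coherence time.

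The thresholds \eqref{eq:rho} are optimal up to the stated error, and we do not claim that they are exactly optimal. Where $T\Lambda$ is bounded we prove $\Delta=O(1/T)$ without identifying a constant. Harvests that exceed one packet in a single slot are not covered.

\appendices

\section{Proof of Lemma \ref{lem:aux}}\label{app:aux}
1) The auxiliary transmitter simulates the original policy, but performs $D$ in place of $L$ and $OD$ in place of $OT$. Its battery level is never below the simulated one, so this is feasible. The observations and the high-rate bits are identical. By conservation of energy, its total overflow up to any time is at least the energy spent by the original policy at the low rate, minus $B$. Each unit of either earns $r$.

2) Run the auxiliary policy on a virtual battery of capacity $B-2$, and store its overflow in a reserve. When the reserve holds at least one unit, replace $D$ by $L$ and $OD$ by $OT$, paying the difference from the reserve. If the virtual battery spends $s_t$, its overflow in that slot is at most $1-s_t$, and a reserve of at least one unit pays exactly $1-s_t$. The reserve therefore stays below $2$, and the real battery never overflows. All but at most two units of the virtual overflow are converted into bits at rate $r$. \hfill$\square$

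\section{Proof of Lemma \ref{lem:account}}\label{app:account}
Define $d$ by $(1-\lambda_1)d=q+(1-q)\tilde u-\tilde g$. By \eqref{eq:ode} and $\bar p(1-\lambda_1)=(1-\bar p)\lambda_0$,
\[
d'=1-\tilde u-\tilde v,\qquad \lambda_0d=\tilde g+k-q\tilde v .
\]
Let $h_0(x)=\int_0^x\tilde v$ and $h_1=h_0+d$, so that $h_1'=1-\tilde u$. Condition on the past, on $G_t$ and on the action. Both $x_t$ and $x_{t+1}$ lie within distance $1$ of $y_t$, and the mean of $x_{t+1}-x_t$ is $q-s_t-\omega(y_t)$. Hence the mean of $h_{G_{t+1}}(x_{t+1})-h_{G_t}(x_t)$ equals, up to $O(\epsilon)$,
\[
\begin{cases}
(1-\tilde u)(q-s_t-\omega)-(1-\lambda_1)d=\tilde g-s_t-(1-s_t)\tilde u-(1-\tilde u)\omega,&G_t=1,\\
\tilde v(q-s_t-\omega)+\lambda_0d=\tilde g+k-s_t\tilde v-\tilde v\omega,&G_t=0.
\end{cases}
\]
In both cases this is $\tilde g-\ell_t-[(1+r)m_t-rs_t]$. The increments of $h$ telescope, and $h_0,h_1$ are bounded for given $T$ and $B$. Thus $\langle(1+r)m-rs\rangle_N=\tilde g-\langle\ell\rangle_N+O(\epsilon)$ for large $N$. The total overflow in $N$ slots is $\sum_{t<N}(E_t-s_t)-x_N$, so the mean reward differs from $rq+\langle(1+r)m-rs\rangle_N$ by at most $rB/N$. \hfill$\square$

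\section{Proof of Lemma \ref{lem:converse}}\label{app:converse}
\emph{Preliminaries.} These are also used in Appendix \ref{app:achieve}. By (P1) and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, the function $k$ varies by $O(\epsilon)$ on unit intervals. So Lemma \ref{lem:account} applies. Put
\[
\tilde U=\tilde u+(1-\tilde u)\omega,\qquad \tilde W=r+\tilde v,\qquad \tilde K=k-\tilde v\omega .
\]
By (P2),
\begin{equation}\label{eq:pert}
|\tilde U-U|\le C\sqrt{\epsilon U},\qquad |\tilde W-W|\le C\sqrt{\epsilon W}.
\end{equation}
On $[0,B-1]$ we have $\tilde K=k=K$. For $y>B-1$, write $\chi=\omega(y)/q\in[0,1]$. The conditions at $B$ in (P1) and (P2) give
\[
\tilde K(y)=(1-\chi)k(B)+\chi K(B)+O(\epsilon),\qquad U(y)=(1-\chi)u(B)+\chi U(B)+O(\epsilon).
\]
The square root is concave, $\chi=1$ at $y=B$, and $K(B)\le C\sqrt{\epsilon r}+C\epsilon$. Therefore, for all $y$,
\begin{equation}\label{eq:K}
K-C\epsilon-C\sqrt{\epsilon r}\;\mathbf 1\{B-1<y<B\}\ \le\ \tilde K\ \le\ K+C\epsilon .
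\end{equation}
A slot with a BAD observation has loss $s_t\tilde W(y_t)-\tilde K(y_t)$. In a deferring slot we replace the loss by its conditional mean given the transmitter's information,
\begin{equation}\label{eq:defer}
p_t\tilde U(y_t)-(1-p_t)\tilde K(y_t).
\end{equation}
This does not change $\langle\ell\rangle_N$. We show that, after this replacement, the total loss in $N$ slots is at least $-C\epsilon N$ on every sample path.

For a large constant $A$, let $U_-=[(\sqrt U-A\sqrt\epsilon)^+]^2$ and $W_-=[(\sqrt W-A\sqrt\epsilon)^+]^2$. Then $U_-$ is nondecreasing and $W_-$ is nonincreasing. By \eqref{eq:pert},
\begin{equation}\label{eq:minor}
\tilde U\ge U_--C\epsilon,\qquad \tilde W\ge W_--C\epsilon,\qquad K\le\sqrt{2\lambda_0\tau U_-W_-}+C\epsilon .
\end{equation}

\emph{Slots with a GOOD observation.} If $s_t=1$, then $\omega(y_t)=0$ and $\ell_t\ge0$. For pure sensing, $\ell_t\ge\tau-C\sqrt\epsilon\ge0$.

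\emph{Deferring slots with $p_t\ge\bar p$.} Here \eqref{eq:defer} is at least $\bar pU_--C\sqrt{\epsilon U_-}-C\epsilon\ge-C\epsilon$.

\emph{All other slots.} These form blocks, each consisting of a BAD observation in slot $0$ and deferring slots $1,\dots,n-1$. In a block, $y_0\le\dots\le y_{n-1}$. Put
\[
p_j=\bar p(1-(1-\epsilon)^j),\qquad z_j=\sqrt{U_-(y_j)},\qquad S=\sqrt{2\tau W_-(y_0)/\lambda_0}.
\]
The observation costs at least $\tau$ units. By \eqref{eq:K}, \eqref{eq:minor} and the monotonicity of $W_-$, the loss of the block is at least
\begin{equation}\label{eq:block}
\frac{\lambda_0S^2}{2}+\sum_{j<n}\big(p_jz_j^2-\lambda_0Sz_j\big)-C\epsilon n .
\end{equation}
Let $S_j=\min(S,z_0+\dots+z_j)$. The $z_j$ are nondecreasing, so $S_j\le(j+1)z_j$. Since $(1-\epsilon)^i\le1/(1+\epsilon i)$, for $0\le a\le j+1$ we have
\[
p_j+\lambda_0\ge p_{j+1}\ge\frac{\lambda_0a}{1+\epsilon a}\ge\lambda_0a-\lambda_0\epsilon a^2 .
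\]
Taking $a=S_j/z_j$ and using $\lambda_0S^2\le C$ gives $p_jz_j^2\ge\lambda_0S_jz_j-C\epsilon$. This is also true if $z_j=0$. Hence \eqref{eq:block} is at least
\[
\lambda_0\Big[\frac{S^2}2-\sum_{j<n}(S-S_j)z_j\Big]-C\epsilon n .
\]
The sum is a right-endpoint Riemann sum of the nonincreasing function $(S-a)^+$, so it is at most $S^2/2$. \hfill$\square$

\section{Proof of Lemma \ref{lem:achieve}}\label{app:achieve}
We bound $\langle\ell\rangle_N$ from above, again using \eqref{eq:defer} in deferring slots.

\emph{Step 1: negligible terms.} Call an $OD$ action a \emph{probe}. A \emph{search} starts with a failed $H$ transmission at belief at least $\bar p$, and ends with the first probe that finds the GOOD state. Every such probe is preceded by its own BAD-to-GOOD transition. Thus, in $N$ slots, the mean number of searches is at most $\epsilon N+1$. Likewise, the mean sum of $p_t$ over all probes is the mean number of successful probes, which is at most $\epsilon N$. We may therefore neglect losses of $O(\epsilon)$ per slot, $O(1)$ per search and $O(p_t)$ per probe.

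Outside searches, a successful $H$ has zero loss, and a deferring slot has $y_t<1$ and loss $O(\epsilon)$. The term $\tilde W$ of the transmission that opens a search is negligible, and so is the loss of the probe that closes it.

\emph{Step 2: rounds.} Divide each search into rounds. A round starts with a BAD observation in slot $0$, defers in slots $1,\dots,n-1$, and ends with a probe in slot $n$. If the probe finds BAD, that slot is slot $0$ of the next round. Let $x$ be the battery level just before the probe, and write $\rho=\rho(x)$. Then
\[
y_0\le\dots\le y_{n-1}\le x,\qquad p_j\le j\lambda_0,\qquad \rho\le p_n\le n\lambda_0 .
\]
We assign to the round the terms \eqref{eq:defer} for $0\le j<n$, with $p_0=0$, and the cost $\tau\tilde W(x-\tau)$ of its probe if the outcome is BAD. By \eqref{eq:pert} and $\sqrt{\epsilon W(x)}\le C\rho\le Cp_n$, that cost is at most $\tau W(x)$ plus negligible terms.

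If $y_j<1$, then $U$, $\tilde U$, $K$ and $\tilde K$ are $O(\epsilon)$ at $y_j$. Otherwise $p_j\le\rho(y_j)$, so $p_j\sqrt{U(y_j)}\le C\sqrt\epsilon$, and both $p_j|\tilde U-U|$ and $p_jK$ are $O(\epsilon)$ at $y_j$. Also $K(y_j)\ge U(y_j)\rho(y_j)$ and $\rho(y_j)\ge\rho$. In both cases \eqref{eq:K} shows that the $j$th term is at most
\begin{equation}\label{eq:slot}
-U(y_j)(\rho-j\lambda_0)^++C\epsilon+C\sqrt{\epsilon r}\;\mathbf 1\{B-1<y_j<B\}.
\end{equation}
For a round unfinished at time $N$, the same bound holds without the first term.

The last term in \eqref{eq:slot} is present only if $r>0$. In that case $\rho\ge\sqrt\epsilon/C$, so completed rounds have $n\ge\sqrt T/C$, and there are at most $1+CN\sqrt\epsilon$ rounds. By Wald's identity, a round spends on average at most $2/q$ slots in $(B-1,B)$. So this term contributes $O(\epsilon)$ per slot.

What remains is the \emph{deficit} of each completed round,
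\[
Q=\tau W(x)-\sum_{j<n}U(y_j)(\rho-j\lambda_0)^+ .
\]
Since $n\lambda_0\ge\rho$, we have $\sum_{j<n}(\rho-j\lambda_0)^+\ge\rho^2/(2\lambda_0)$. Therefore
\begin{equation}\label{eq:deficit}
Q\le\tau W(x)-\frac{U(y_0)\rho^2}{2\lambda_0}.
\end{equation}

\emph{Step 3: rounds with $x\le B-2$.} Here $U=u$. If $\rho=\bar p/2$ or $u(x)<\epsilon$, then $W(x)\le C\rho^2\le Cp_n$, and the deficit is negligible. Otherwise \eqref{eq:deficit} gives
\[
Q\le\tau W(x)\,\frac{u(x)-u(y_0)}{u(x)}\le2\int_{y_0}^x\frac{Wu'}{u+\epsilon}\le2[\Psi(x)-\Psi(y_0)]+C\epsilon n,
\]
where
\[
\Psi(x)=\int_0^{\min(x,\,x_*,\,B-2)}\frac{Wu'}{u+\epsilon}\ \in[0,\Gamma].
\]
The last inequality uses the choice of $x_*$ and $x-y_0\le n$.

The increments $\Psi(x)-\Psi(y_0)$ are nonnegative for all rounds. Their sum over one search is at most $\Gamma$ plus the drops $\Psi(x)-\Psi(x-\tau)$ at its unsuccessful probes. A drop is zero if $x>B-1$. For $x\le B-1$, note that $u+\epsilon$ changes by a bounded factor on unit intervals. The drop is then at most
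\[
C\epsilon\,\frac{W(x)+\epsilon}{u(x)+\epsilon}\le C(\rho^2+\epsilon)\le C(p_n+\epsilon),
\]
which is negligible. These rounds therefore contribute at most $2\Gamma$ per search, apart from negligible terms.

\emph{Step 4: rounds with $x>B-2$.} If $r=0$, then $Q\le\tau W(x)=O(\epsilon)$. Let $r>0$. Call a round \emph{high} if $y_0>B-3$. For a high round, let $J$ be the number of harvests, starting with that of slot $0$, needed to total at least $B-y_0$. By Wald's identity, its conditional mean at the start of the round is at most $4/q$.

If $J\le n$, then $x=B$ and $y_j=B$ for $J\le j<n$. As $U(B)\ge q$, the minimum in \eqref{eq:rho} is attained by the square root. Hence
\[
Q\le\tau W(B)-U(B)\Big[\frac{\rho^2}{2\lambda_0}-J\rho\Big]=JU(B)\rho\le CJ\sqrt\epsilon .
\]
If $J>n$, call the round \emph{exceptional}. Then $J\sqrt\epsilon\ge1/C$, and again $Q\le CJ\sqrt\epsilon$. There are at most $1+CN\sqrt\epsilon$ rounds, so the mean sum of $J\sqrt\epsilon$ over high rounds is at most $C(\epsilon N+1)$. Up to a constant factor, this bounds both their mean total deficit and the mean number of exceptional rounds.

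The remaining rounds have $y_0\le B-3$ and $x>B-2$, and each has $Q\le C$. Within a search, the round after such a round is high, and subsequent rounds stay high until an exceptional one has occurred. Their number is therefore at most the number of searches plus the number of exceptional rounds. Their mean total deficit is at most $C(\epsilon N+1)$.

Altogether $\limsup_N\langle\ell\rangle_N\le C\epsilon(1+\Gamma)$, and Lemma \ref{lem:account} completes the proof. \hfill$\square$

\section{Proof of Lemma \ref{lem:exist}}\label{app:exist}
\emph{Orders of magnitude.} Property (P1) was checked after \eqref{eq:fluid}. Either $|\theta|\asymp\epsilon$, or $\theta=0$ and $\epsilon B\le\kappa_0$. In both cases $F(x)\asymp\min(x,T)e^{\theta^+x}$ and $Z\asymp e^{\theta^+B}$. Since $F(B)-F(x)=e^{\theta x}F(B-x)$,
\begin{equation}\label{eq:uv}
u(x)\asymp\min(1,\epsilon x)\,e^{-\theta^+(B-x)},\qquad v(x)\asymp\min(1,\epsilon(B-x))\,e^{-\theta^-x}.
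\end{equation}
Put $\mu(x)=e^{-\theta^+(B-x)/2}(\sqrt r+e^{-\theta^-x/2})$. Then
\begin{equation}\label{eq:mu}
k\le C\sqrt\epsilon\,\mu,\qquad \mu(y)\le e^{|\theta||x-y|/2}\mu(x).
\end{equation}
By \eqref{eq:Lambda},
\[
\Lambda\asymp\sqrt\epsilon\,e^{-\theta^+B}\Big[\sqrt r+\epsilon\int_0^Be^{\theta(B-x)}\sqrt{uW}\,dx\Big].
\]
If $B\le T$ or $\theta=0$, the bracket has order $1$ for $r>0$ and order $(\epsilon B)^2$ for $r=0$. Now let $B>T$ and $\theta\neq0$. We have $\sqrt{uW}\le C\mu$, with matching order when $x$ or $B-x$ lies in $[T/3,2T/3]$. The bracket therefore has order $e^{\theta B/2}$ for $\theta>0$, and order $\sqrt r+e^{-|\theta|B/2}$ for $\theta<0$. This proves \eqref{eq:order}. It also shows that $\Lambda\le C\sqrt\epsilon\min\mu$.

\emph{Construction.} Solve the linear system
\begin{equation}\label{eq:lin}
\xi'=-\gamma(\xi+\eta+k/q),\qquad \eta'=\alpha(\xi+\eta+k/q),\qquad \xi(0)=0,\quad \eta(0)=-\frac{\Lambda}{(1-\bar p)q}.
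\end{equation}
Its solution satisfies
\begin{equation}\label{eq:const}
\bar p(1-q)\xi+(1-\bar p)q\eta=-\Lambda,
\end{equation}
since the left side has zero derivative. Adding \eqref{eq:lin} and \eqref{eq:const} to the equations for $u_0,v_0$ gives (P3) with $\tilde g=g-\Lambda$. Identity \eqref{eq:const} is equivalent to $\alpha\xi+\gamma\eta=\gamma\eta(0)$, so $\eta'=\theta\eta+\gamma\eta(0)+\alpha k/q$. As $e^{\theta B}+\gamma F(B)=Z$, definition \eqref{eq:Lambda} yields
\[
\eta(B)=Z\eta(0)+\frac\alpha q\int_0^Be^{\theta(B-x)}k(x)\,dx=-\frac{K(B)}q .
\]

\emph{Verification of (P2).} Let $z=\xi+\eta$, so that $z'=\theta(z+k/q)$. By \eqref{eq:const} and the boundary values, $|z|\le C\sqrt\epsilon$ at both endpoints. Integrate from $x_e=B$ if $\theta>0$, and from $x_e=0$ otherwise. Since $\mu(x_e)\ge1$, \eqref{eq:mu} gives
\[
|z(x)|\le C\sqrt\epsilon\,e^{-|\theta||x-x_e|}+C\sqrt\epsilon\,|\theta|\int_0^Be^{-|\theta||x-y|}\mu(y)\,dy\le C\sqrt\epsilon\,\mu(x).
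\]
By \eqref{eq:lin}, $|\xi'|+|\eta'|\le C\epsilon^{3/2}\mu$. We also have $|\xi|+|\eta|\le C\sqrt\epsilon\,\mu$. For $q\ne\bar p$ this follows by solving $\xi+\eta=z$ together with \eqref{eq:const}, a system with determinant $\pm(\bar p-q)$. For $q=\bar p$ it follows by integrating the derivative bound over a length at most $\kappa_0T$.

Within distance $T$ of an endpoint, integrate the derivative bound from that endpoint. With $\xi(0)=0$ and $|\eta(B)|\le C\sqrt{\epsilon r}$, we get
\[
|\xi|\le C\sqrt\epsilon\,\mu\min(1,\epsilon x),\qquad |\eta|\le C\sqrt{\epsilon r}+C\sqrt\epsilon\,\mu\min(1,\epsilon(B-x)).
\]
By \eqref{eq:uv}, these are at most $C\sqrt{\epsilon u}$ and $C\sqrt{\epsilon W}$, respectively. This proves (P2).

\emph{The bound on $\Gamma$.} For $x\ge T$ we have $u'/u=e^{\theta x}/F(x)\le C\epsilon$, so $x_*=\min(B,T)$ is admissible. We use \eqref{eq:order} and \eqref{eq:uv} in three cases.

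If $r>0$, then $W(0)\le C$ and $Tu(x_*)\le CTe^{-\theta^+B}\le C(T\Lambda)^2$.

If $r=0$ and $B\ge T$, then $W(0)=v(0)\le1$. Concavity of the logarithm gives $\Gamma\le\ln(1+Tv(0)u(T))$, and $Tv(0)u(T)\le CTe^{-|\theta|B}\le C(T\Lambda)^2$.

If $r=0$ and $\kappa=B/T<1$, then $\kappa^4T\asymp(T\Lambda)^2$, and
\[
\Gamma\le C\kappa\ln(1+T)\le C\kappa\big[\ln(1+\kappa^4T)+4\ln(1/\kappa)\big]\le C\ln(1+\kappa^4T)+C .
\]
In each case $\Gamma\le C\ln(2+T\Lambda)$. \hfill$\square$

\end{document}
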